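# Comparison of two populations: when can residual spikes be filtered away?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler compare two covariance matrices of large dimension $m$ by filtering the spikes of one sample out of the other. Isolated eigenvalues, called residual spikes, survive this operation even when the populations are equal. We ask whether another filter can avoid them. For Gaussian samples the answer is yes, provided that the sample used to build the filter is at least as large as the other one. An explicit filter does so over a general population bulk, for $o(m)$ detectable spikes of arbitrary size and multiplicity. We determine exactly which differences of rank $o(m)$ create an outlier above the bulk and, for a white bulk, obtain a null distribution that does not depend on the spike sizes. The condition on the sample sizes is sharp: for a white bulk and a proportionally larger second sample, every filter that preserves the bulk leaves a residual spike.

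## 1. Introduction

When the number of variables is comparable to the sample size, a population eigenvalue produces an isolated sample eigenvalue only beyond a threshold, and its eigenvector is estimated with an error that does not vanish. See Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006), Paul (2007) and Benaych-Georges and Nadakuditi (2011).

Mariétan and Morgenthaler (2020a) pointed out a consequence for the comparison of two populations. If a spike is estimated from a sample $\mathbf X$ and used to whiten an independent sample $\mathbf Y$ from the same population, the result still has isolated eigenvalues. They call these *residual spikes*, and their test discounts every eigenvalue in the *residual zone* where such spikes can fall. The sequels (2020b, 2020c) treat several spikes with the same filter.

This paper asks whether residual spikes have to be there at all. The error in the eigenvectors cannot be removed, but it suffices to make its effect too small for the second sample to detect. We show that this can be done when the sample sizes satisfy $n_X\ge n_Y$, and in general not otherwise. The right filter moves each spike exactly onto the detection threshold. An identity for divided differences then shows that it creates nothing detectable elsewhere, either below the bulk or in its gaps.

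Section 2 defines the filter and states the main theorem. Section 3 presents the results behind it, the converse, and a result on non-Wishart noise. Section 4 compares them with earlier work. All proofs are in the supplement that follows the references.

## 2. Test statistic

Let $\mathbf X\in\mathbb R^{m\times n_X}$ and $\mathbf Y\in\mathbb R^{m\times n_Y}$ be independent, with i.i.d. columns of laws $\mathbf N(0,P_X)$ and $\mathbf N(0,P_Y)$, where $P_X,P_Y\succ0$. Then
$$\hat\Sigma_X=\mathbf X\mathbf X^t/n_X=P_X^{1/2}W_XP_X^{1/2},\qquad \hat\Sigma_Y=\mathbf Y\mathbf Y^t/n_Y=P_Y^{1/2}W_YP_Y^{1/2},$$
with $W_X,W_Y$ white Wishart matrices. We assume that $m/n_X\to c_X$ and $m/n_Y\to c_Y$ in $(0,\infty)$, and that the spectral distribution of $P_X$ tends to a law $H$ with compact support in $(0,\infty)$. The *white* case is $H=\delta_1$.

As in the generalized spiked model of Bai and Yao (2012), put
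$$\psi_Y(x)=x+c_Y\int\frac{xt}{x-t}\,dH(t),\qquad \mathcal D_Y=\{x\in\mathbb R\setminus\operatorname{supp}H:\ \psi_Y'(x)>0\},$$
and define $\psi_X$ likewise. The set $\mathcal D_Y$ consists of the population eigenvalues that $\mathbf Y$ can detect. Its rightmost component is an interval $(\ell,\infty)$, and $\ell$ is the *detection threshold*. The *bulk* of $\hat\Sigma_Y$ is $\mathcal B=\mathbb R\setminus\psi_Y(\mathcal D_Y)$. It may have several components.

**Assumption 2.1.** In some orthonormal basis, $P_X=\Theta\oplus\Sigma_0$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ and $1\le k=o(m)$. For a fixed $\delta>0$, all $\theta_j\ge\ell+\delta$, and the spectrum of $\Sigma_0$ lies in $[\delta,\ell-\delta]\setminus\mathcal D_Y$.

The spikes may coincide and may diverge at any rates. Under this assumption $\psi_Y'(\ell)=0$, and the right edge of $\mathcal B$ is $b=\psi_Y(\ell)$.

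A *filter* is a symmetric matrix $Q$ computed from $\mathbf X$. The eigenvalues of $Q\hat\Sigma_Y$ are real. We always discard the $(m-n_Y)_+$ zeros forced by the rank of $\hat\Sigma_Y$. We say that $Q$ *leaves no residual spike* if, when $P_X=P_Y$, the largest distance from an eigenvalue of $Q\hat\Sigma_Y$ to $\mathcal B$ tends to zero in probability.

Let $(\hat\theta_j,\hat u_j)$ be the leading eigenpairs of $\hat\Sigma_X$. Suppose that $c_X\le c_Y$. Then $\psi_X$ is increasing on $(\ell,\infty)$, and we denote its inverse there by $\omega$. The bias-corrected spikes are $\hat{\hat\theta}_j=\omega(\hat\theta_j)$. In the white case the filter of Mariétan and Morgenthaler is, up to an asymptotically equivalent bias correction, the inverse of $\hat{\hat\Sigma}_X=I+\sum_j(\hat{\hat\theta}_j-1)\hat u_j\hat u_j^t$. We keep its eigenvectors and change its weights.

**Definition 2.1.** The **critical filter** is
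$$Q=I_m-\sum_{j=1}^k\kappa(\hat\theta_j)\,\hat u_j\hat u_j^t,\qquad \kappa(z)=\frac{\big(1-\ell/\omega(z)\big)^2}{1-\psi_X(\ell)/z}. \tag{2.1}$$

With probability tending to one, exactly $k$ eigenvalues of $\hat\Sigma_X$ exceed $\psi_X(\ell+\delta/2)$, so that $Q$ is well defined. The test statistic is $\lambda_{\max}(Q\hat\Sigma_Y)$.

### 2.1. Null distribution and detectable differences

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and $c_X\le c_Y$. Let $Q$ be the critical filter.*

1. *$Q$ leaves no residual spike.*

2. *Suppose that $\operatorname{rank}(P_Y-P_X)=o(m)$. Put $U_X=\Theta\oplus\ell I_{m-k}$ and $r_m=\lambda_{\max}(U_X^{-1}P_Y)$. If $\limsup r_m\le1$, then $\lambda_{\max}(Q\hat\Sigma_Y)\to b$ in probability. If $\liminf r_m>1$, there is $\varepsilon>0$ such that $\lambda_{\max}(Q\hat\Sigma_Y)>b+\varepsilon$ with probability tending to one.*

3. *Suppose that $P_X=P_Y=\Theta\oplus I$, that $k$ is fixed and that $n_X\ge n_Y$. Take $c_X=m/n_X$ and $c_Y=m/n_Y$ in all formulas. Then*
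$$\frac{n_Y^{2/3}c_Y^{1/6}}{(1+\sqrt{c_Y})^{4/3}}\Big(\lambda_{\max}(Q\hat\Sigma_Y)-(1+\sqrt{c_Y})^2\Big)\ \Longrightarrow\ \mathrm{BV}_k .$$
*Here $\mathrm{BV}_k$ is the law $F_{\beta=1}(\,\cdot\,;0,\dots,0)$ of Bloemendal and Virág (2016), the limit for a real Wishart matrix with $k$ exactly critical spikes. It does not depend on $\theta_1,\dots,\theta_k$.*

(Proved in Section S2.1.)

**Special case.** If $H=\delta_1$ and $c_X=c_Y=c$, then $\ell=1+\sqrt c$ and $\psi_X(\theta)-\psi_X(\ell)=(\theta-\ell)^2/(\theta-1)$. The filter becomes
$$Q=I_m+\sum_{j=1}^k\Big(\frac{1-c}{\hat{\hat\theta}_j}-1\Big)\hat u_j\hat u_j^t. \tag{2.2}$$
For $c<1$, it is thus enough to replace each $\hat{\hat\theta}_j$ in $\hat{\hat\Sigma}_X$ by the *larger* value $\hat{\hat\theta}_j/(1-c)$. For $c>1$ the filter is indefinite, and Theorem 3.2 shows that this cannot be avoided.

### 2.2. Discussion

Part 2 says that an outlier appears above the bulk exactly when the inequality $P_Y\preceq U_X$ fails by a fixed margin. When $c_X=c_Y$ and both populations satisfy Assumption 2.1, the test can be run in both directions, and
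$$P_Y\preceq U_X\ \text{ and }\ P_X\preceq U_Y\quad\Longleftrightarrow\quad U_X=U_Y. \tag{2.3}$$
The right side says that the populations have the same detectable eigenvalues and eigenspaces. No residual zone is left.

**Remark 2.1 (unknown bulk).** Let $k$ be known and $c_X=c_Y$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{n_X}$ be the eigenvalues of $\mathbf X^t\mathbf X/n_X$, and put
$$\hat g(z)=\frac1{n_X-k}\sum_{i>k}\frac1{z-\hat\lambda_i},\qquad \hat b=\hat\lambda_{k+1}+\varepsilon_m,\qquad \hat\kappa(z)=\frac{\big(1-\hat g(z)/\hat g(\hat b)\big)^2}{1-\hat b/z}.$$
Parts 1 and 2 hold with $\hat\kappa$ in place of $\kappa$ if $\varepsilon_m\downarrow0$ slowly enough. We do not give a rate for $\varepsilon_m$.

**Remark 2.2 (projection).** If also $c_X\le1$, the projection $I-\sum_j\hat u_j\hat u_j^t$ leaves, when $P_X=P_Y$, no eigenvalue away from $\mathcal B\cup\{0\}$. So regressing out principal components estimated on an independent sample leaves no nonzero outlier once $n_X\ge\max(m,n_Y)$.

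(Both remarks and (2.3) are proved in Section S2.6.)

## 3. Further results

Theorem 2.1 rests on the first two results of this section. The last two describe its limits.

### 3.1. A triangle inequality for slopes

Write $\psi=\psi_X$ and $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=\psi'(x)$.

**Lemma 3.1.** *Let $\theta>\max\operatorname{supp}H$, and let $x,y<\theta$ lie outside $\operatorname{supp}H$. Put $\Delta(\theta;x,y)=\psi[\theta,x]+\psi[\theta,y]-\psi[x,y]$. Then*
$$(2\theta-x-y)\,\Delta=(\theta-y)\psi'(x)+(\theta-x)\psi'(y)+(\theta-x)(\theta-y)\int\Big(\frac1{x-t}+\frac1{y-t}\Big)^2\frac{c_Xt^2}{\theta-t}\,dH(t).$$
*In particular, $\psi[x,y]\le\psi[\theta,x]+\psi[\theta,y]$ whenever $\psi'(x),\psi'(y)\ge0$.*

(Proved in Section S2.2.)

The points $x$ and $y$ may lie in different gaps of $\operatorname{supp}H$. As $\theta\to\infty$ the inequality becomes $\psi[x,y]\le2$, the Cauchy–Schwarz bound familiar from Biane (1997).

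### 3.2. The filtered population matrix

Under the null hypothesis, $Q\hat\Sigma_Y$ has the same eigenvalues as $MW_Y$, where
$$M=P_X^{1/2}QP_X^{1/2}.$$
Call a random matrix $L$ *diffuse* if $\|L\|$ is bounded by a constant with probability tending to one, and $\|\Pi L\|=o_p(1)$ for every deterministic sequence of orthogonal projections $\Pi$ of rank $o(m)$.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, the following hold.*

*(a) For each compact $K\subset\mathcal D_Y$, with probability tending to one, $\|M\|$ is bounded by a constant and $M$ has no eigenvalue in $K$.*

*(b) There are diffuse $(m-k)\times k$ matrices $L$ and $L_0$ such that, in operator norm,*
$$(M-\ell)\binom{I_k}{L}=o_p(1),\qquad M_{22}=\Sigma_0-L_0L_0^t+o_p(1),$$
*where $M_{22}$ is the lower right block of $M$.*

*(c) In the setting of Theorem 2.1(3), the first error in (b) is $O_p(m^{-2/5})$.*

(Proved in Section S2.3.)

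### 3.3. Necessity of the condition on the sample sizes

The next theorem covers every filter that preserves the bulk. No equivariance or boundedness is assumed, and the filter may use the true value of $\theta$.

**Theorem 3.2.** *Let $P_X=P_Y=P=I+(\theta-1)uu^t$, where $\theta>1+\sqrt{c_X}$ is fixed and $u$ is uniform on the unit sphere. Let $Q$ be any filter whose spectral distribution tends to $\delta_1$ in probability. Then*
$$\|P^{1/2}QP^{1/2}-I\|\ge\sqrt{c_X}-o_p(1).$$
*Moreover:*

1. *If $c_X>c_Y$, there is $\varepsilon>0$, not depending on $Q$, such that with probability tending to one $Q\hat\Sigma_Y$ has an eigenvalue at distance at least $\varepsilon$ from $\mathcal B$.*
2. *If $c_X=c_Y=c$ and $Q$ leaves no residual spike, then $\hat u_1^tQ\hat u_1\to(1-c)/\theta$ in probability.*

(Proved in Section S2.4.)

The transition therefore occurs at $n_X/n_Y=1$ for every spike detectable in both samples. At equal sample sizes, the weight in (2.2) is the only one that works.

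### 3.4. Other invariant noise

For a single spike, the filter (2.2) gives $QP$ the two nontrivial eigenvalues $1\pm\sqrt c$ in the limit, whatever $\theta$ is. We can identify all rotation invariant noises with this kind of property.

Let $W_X=O\Lambda O^t\succeq0$, with $O$ Haar distributed and independent of $\Lambda$. Suppose that its spectral distribution tends to a compactly supported law $\mu$ with mean $1$ and variance $v>0$, and that $\|W_X\|\to\max\operatorname{supp}\mu$. Take $P=I+(\theta-1)uu^t$ and $Q=I+(q(\theta)-1)\hat u_1\hat u_1^t$. Let $\lambda_\pm(\theta)$ be the limits of the eigenvalues of $QP$ on $\operatorname{span}(u,\hat u_1)$.

**Theorem 3.3.** *A function $q$ that makes both $\lambda_\pm(\theta)$ constant for all large $\theta$ exists if and only if the $S$-transform of $\mu$ is*
$$S_\mu(y)=(1+sy)^{-v/s}$$
*for some real $s$, with $S_\mu(y)=e^{-vy}$ when $s=0$. In that case $q(\theta)=(1-s)/\theta$.*

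(Proved in Section S2.5.)

This family contains the Wishart case $s=v=c$, symmetrized products of independent Wishart matrices with a common ratio, and the normalized inverse Wishart case $s=-v$. The original choice $q=1/\theta$ corresponds to $s=0$, the free log-normal law.

## 4. Comparison with existing tests

**Tests with a residual zone.** Mariétan and Morgenthaler (2020a) filter both samples and calibrate at $\theta=\infty$. Take $m=n_X=n_Y$, a white bulk, and one spike of size $3$ in each population, in orthogonal directions. Their two statistics tend to $3$ and $1/3$. Both lie inside the limiting acceptance interval $[2-\sqrt3,\,2+\sqrt3]$, so the power tends to zero. Here $r_m=3/2$, so the test of Theorem 2.1 has power tending to one.

**The Fisher matrix.** The matrix $\hat\Sigma_X^{-1}\hat\Sigma_Y$ has no outliers under the null hypothesis, but it requires $c_X<1$ and widens the bulk. For finite rank differences, its largest eigenvalue separates only if
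$$\lambda_{\max}(P_X^{-1}P_Y)>\frac{1+\sqrt{c_X+c_Y-c_Xc_Y}}{1-c_X}$$
(Wang and Yao, 2017). For $c_X=c_Y=1/2$, a spike must grow by a factor of about $3.73$. With the critical filter, growth of a detectable spike by any fixed factor greater than one is enough.

**Tests based on individual eigenpairs.** Mariétan and Morgenthaler (2020b), Fan, Li, Xia and Zheng (2024) and Lam, Dörnemann and Dette (2025) use limit laws for finitely many leading eigenvalues or eigenvectors. They do not address the removal of outliers. Such tests may be more powerful than ours against very close alternatives, and we make no claim of local efficiency.

**Eigenvalue shrinkage.** The closest work on the choice of weights is that of Donoho, Gavish and Johnstone (2018) and Donoho and Ghorbani (2018), for a white bulk and fixed spikes. We use their reduction to $2\times2$ blocks in Theorems 3.2 and 3.3. Their optimal rules for Stein's loss and for condition number loss multiply a large spike by $1/(1+c)$, whereas (2.2) multiplies it by $1/(1-c)$.

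An additive analogue of the constants $1\pm\sqrt c$ is known. In the spiked Wigner model, the optimal operator norm error equals the threshold for every detectable spike (Donoho and Feldman, 2022). For a general bulk there is no reduction to two dimensions, and Lemma 3.1 takes its place. The overlaps in (S.5) below are of the kind computed for fixed spikes by Bun, Bouchaud and Potters (2017).

### 4.1. Conclusion

For independent Gaussian observations, residual spikes can be removed by the choice of filter when $n_X\ge n_Y$. For a white bulk they are unavoidable when $\lim n_X/n_Y<1$. The null distribution is obtained here only for a white bulk and fixed $k$. For the dependent observations allowed by Mariétan and Morgenthaler we have proved only Theorem 3.3.

---

# Supplement

## S1. Notation, definitions and known results

The letters $C$ and $\eta$ denote positive constants that do not depend on $m$ and may change from line to line. "W.h.p." means with probability tending to one. Matrix errors are measured in operator norm. Results stated for deterministic matrices are applied to independent random matrices by conditioning, along subsequences on which the hypotheses hold almost surely.

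With $\sigma(dt)=c_Xt^2\,dH(t)$, the divided differences of $\psi_X$ are
$$\psi_X[x,y]=1-\int\frac{\sigma(dt)}{(x-t)(y-t)},\qquad \psi_X[\theta,\theta,x]=\int\frac{\sigma(dt)}{(\theta-t)^2(x-t)}. \tag{S.1}$$

In the following facts, $F$ is an $m\times n$ matrix with i.i.d. $\mathbf N(0,1/n)$ entries and $m/n\to c$. The matrix $T$ is deterministic and symmetric, with spectral distribution tending to $H$. The function $\psi$ and the set $\mathcal D$ are defined from $(c,H)$.

**(F1)** (Silverstein and Bai, 1995; Silverstein and Choi, 1995.) The spectral distribution of $F^tTF$ tends to a law $\nu_{c,H}$. The complement of its support is $\psi(\mathcal D\setminus\{0\})$. The transform $g(z)=\int(z-x)^{-1}d\nu_{c,H}(x)$ satisfies $g(\psi(x))=1/x$ on $\mathcal D\setminus\{0\}$. This also holds when $H$ charges $(-\infty,0]$.

**(F2)** (Bai and Silverstein, 1998; for indefinite $T$, Fan and Johnstone, 2017.) If $\|T\|\le C$ and $H_m$ is the spectral distribution of $T$, all eigenvalues of $F^tTF$ lie within $o_p(1)$ of $\operatorname{supp}\nu_{m/n,H_m}$.

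We use (F2) in this form: *if a compact set $K\subset\mathcal D\setminus\{0\}$ stays at a positive distance from the spectrum of $T$, then w.h.p. $F^tTF$ has no eigenvalue in $\psi(K)$.* Indeed, the function defined from $(m/n,H_m)$ converges to $\psi$ near $K$, together with its derivative. By (F1), a fixed neighbourhood of $\psi(K)$ is then eventually outside $\operatorname{supp}\nu_{m/n,H_m}$.

**(F3)** (Ledoit and Péché, 2011; Rubio and Mestre, 2011.) Let $\eta I\preceq T\preceq CI$ and $S=T^{1/2}FF^tT^{1/2}$. For bounded continuous $f$ and nonreal $z$, almost surely,
$$\frac1n\operatorname{tr}\big[f(T)S(z-S)^{-1}\big]\to c\int\frac{t f(t)}{1/g(z)-t}\,dH(t).$$

**(F4)** (Bai and Silverstein, 2004.) Let $T=I$, and define $g$ with $c=m/n$. Then $n^{-1}\operatorname{tr}(z-F^tF)^{-1}=g(z)+O_p(1/m)$, uniformly on $|z|\ge z_0$ for each fixed $z_0$ beyond the limiting right edge.

**(F5)** (Bloemendal and Virág, 2016, Theorem 1.3.) Let $T=\operatorname{diag}(t_1,\dots,t_k)\oplus I$, with $k$ fixed and $t_j=1+\sqrt{m/n}+o(m^{-1/3})$. Then $\lambda_{\max}(F^tTF)$, normalized as in Theorem 2.1(3), converges in law to $\mathrm{BV}_k$.

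**(F6)** (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2011.) Let $T=I+(\theta-1)uu^t$ with $\theta$ fixed, and let $S$ be as in (F3). If $\theta>1+\sqrt c$, the two largest eigenvalues of $S$ tend to $\psi(\theta)$ and $(1+\sqrt c)^2$, and the leading eigenvector satisfies
$$\langle\hat u_1,u\rangle^2\to\alpha^2=\frac{(\theta-1)^2-c}{(\theta-1)(\theta-1+c)}.$$
If $c<1$ and $0<\theta<1-\sqrt c$, the smallest eigenvalue of $S$ tends to $\psi(\theta)$.

We also need two lemmas of a standard kind.

**Lemma S1.** *Let $v_1,\dots,v_k$ be i.i.d. $\mathbf N(0,I_n/n)$. Let $A$ be a symmetric $p\times p$ matrix and $B_1,\dots,B_k$ be $p\times n$ matrices, all deterministic with norms at most $C$, where $p\le Cn$. For $0<\varepsilon\le1$,*
$$\mathbb P\Big(\big\|(v_i^tB_i^tAB_jv_j)_{i,j}-\operatorname{diag}\big(n^{-1}\operatorname{tr}B_j^tAB_j\big)\big\|>\varepsilon\Big)\le2\cdot9^ke^{-\eta n\varepsilon^2}.$$

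*Proof.* For a unit vector $a\in\mathbb R^k$, the Gaussian vector $\sum_ja_jB_jv_j$ has covariance $n^{-1}\sum_ja_j^2B_jB_j^t$, of norm at most $C^2/n$. Its quadratic form in $A$ is a combination of $p$ independent $\chi_1^2$ variables with weights $O(1/n)$. Apply Bernstein's inequality and take a union bound over a $1/4$-net of the unit sphere. ∎

For $k=o(n)$ the error is $o_p(1)$. The lemma extends to complex symmetric $A$ by taking real and imaginary parts. By a further net, it holds uniformly when $A$ is Lipschitz in a scalar parameter ranging over a compact set.

**Lemma S2.** *Let $T$ be deterministic and symmetric, not necessarily bounded, and let $\tau$ be fixed.*

*(i) If the spectral distribution of $T$ tends to $H$ and $\lambda_{\max}(T)\ge\tau>\ell$, then $\lambda_{\max}(TW_Y)\ge\psi_Y(\tau)-o_p(1)$.*

*(ii) If $\operatorname{rank}(T-I)=o(m)$ and $\lambda_{\min}(T)\le\tau<1-\sqrt{c_Y}$, with $\tau>0$ when $c_Y<1$, then $\lambda_{\min}(TW_Y)\le\psi_Y(\tau)+o_p(1)$. Forced zeros are discarded as usual.*

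*Proof.* Write $W_Y=FF^t$. By rotation invariance take $T=\operatorname{diag}(t_1\ge\dots\ge t_m)$, so that $F^tTF=\sum_it_if_if_i^t$, where the $f_i$ are the rows of $F$. Compressing to the orthogonal complement of $o(m)$ chosen rows deletes their terms. The other rows remain independent Gaussian vectors, in dimension $n_Y-o(m)$.

(i) Delete the terms with $t_i<0$. Lower $t_1$ to $\tau$ and every other $t_i$ to $\min(t_i,\ell)$. None of this increases the largest eigenvalue. We obtain $A+\tau ff^t$, with $f$ independent of $A$ and $\|A\|\le b+o_p(1)$ by (F2). For $b<z<\psi_Y(\tau)$, Lemma S1 and (F1) give
$$\tau f^t(z-A)^{-1}f\to\tau g(z)>1.$$
Hence there is an eigenvalue above $z$ w.h.p.

(ii) Let $c_Y\ge1$, so that $\tau<0$. Delete the terms with $t_i\ne1$ and $i<m$, and raise $t_m$ to $\tau$. We obtain $A+\tau ff^t$, where $A$ is a white Wishart matrix. For $\psi_Y(\tau)<z<(1-\sqrt{c_Y})^2$, we have $A\succ z$ w.h.p. and again $\tau g(z)>1$. Hence $F^tTF$ has an eigenvalue below $z$. It is not a forced zero: for $c_Y>1$ all $n_Y$ eigenvalues of $F^tTF$ are retained, and for $c_Y=1$ we have $z<0$.

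Let $c_Y<1$. Raising $t_m$ to $\tau$ and the other $t_i$ to $\max(t_i,1)$ does not decrease $\lambda_{\min}(W_Y^{1/2}TW_Y^{1/2})$. Now $T\succ0$. Take the principal submatrix of $T^{1/2}W_YT^{1/2}$ indexed by $\{i:t_i\le1\}$, and apply interlacing and (F6). ∎

## S2. Theorems and proofs

### S2.1. Main theorem

We deduce Theorem 2.1 from Theorem 3.1, which is proved independently below.

**Part 1.** The matrix $M-P_X$ has rank at most $k$, so the spectral distribution of $M$ tends to $H$. By Theorem 3.1(a), the eigenvalues of $MW_Y$ lie w.h.p. in a fixed interval $[-C,C]$. The compact set
$$\{z\in[-C,C]:\operatorname{dist}(z,\mathcal B)\ge\varepsilon\}$$
is contained in $\psi_Y(K)$ for some compact $K\subset\mathcal D_Y$.

Note that $\psi_Y(0)=0$ and $\psi_Y'(0)=1-c_Y$. If $c_Y\ge1$, then $0\notin K$. We conclude by (F2) and Theorem 3.1(a), applied to a compact neighbourhood of $K$.

If $c_Y<1$, then $0\in\mathcal D_Y$, so $\|M^{-1}\|$ is bounded w.h.p. The same holds for $\|W_Y^{-1}\|$. Thus $MW_Y$ has no eigenvalue in a fixed neighbourhood of $0$. We remove a small neighbourhood of $0$ from $K$ and conclude as before.

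**Part 2.** Put
$$T=P_Y^{1/2}QP_Y^{1/2},\qquad J=P_X^{1/2}P_Y^{-1}P_X^{1/2},\qquad J_0=I_k\oplus\Sigma_0/\ell .$$
The eigenvalues of $Q\hat\Sigma_Y$ are those of $TW_Y$. The spectral distribution of $T$ tends to $H$, we have $\eta I\preceq J_0\preceq I$, and
$$\lambda_{\max}(T)=\max_{w\neq0}\frac{w^tMw}{w^tJw},\qquad r_m=\max_{w\neq0}\frac{w^tJ_0w}{w^tJw}.$$

The deterministic matrix $E=J-I$ has rank $o(m)$. Let $I-\Pi$ be the orthogonal projection of $\mathbb R^{m-k}$ onto $\{y:E\binom0y=0\}$. Then $\Pi$ has rank $o(m)$. Set
$$G=\begin{pmatrix}I_k&0\\(I-\Pi)L&I_{m-k}\end{pmatrix}.$$
Both $G$ and $G^{-1}$ are bounded w.h.p. Since $EG=E$, we have $G^tEG=E$ exactly. Since $\Pi L=o_p(1)$, Theorem 3.1(b) gives
$$G^t(\ell-M)G=0\oplus(\ell-\Sigma_0+L_0L_0^t)+o_p(1).$$
Adding $\ell E$ to both sides,
$$G^t(\ell J-M)G=\ell(J-J_0)+\big(0\oplus L_0L_0^t\big)+o_p(1). \tag{S.2}$$

Suppose that $\limsup r_m\le1$. Then $J-J_0\succeq-o(1)I$ and $J\succeq\eta I$. By (S.2), $\ell J-M\succeq-o_p(1)I$. Hence $\lambda_{\max}(T)\le\ell+o_p(1)$, and $\|T\|\le\|M\|/\eta$. Now (F2) gives $\lambda_{\max}(TW_Y)\le b+o_p(1)$, and (F1) gives the matching lower bound.

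Suppose that $\liminf r_m>1$. There are deterministic unit vectors $w_0$ with $w_0^t(J-J_0)w_0\le-\eta$. In particular $w_0^tEw_0\le0$. Put $w=Gw_0$. By (S.2) and the diffuseness of $L_0$, w.h.p.
$$w^t(M-\ell J)w\ge\ell\eta/2,\qquad 0<w^tJw=\|w\|^2+w_0^tEw_0\le C.$$
So $\lambda_{\max}(T)\ge\tau$ w.h.p. for a fixed $\tau>\ell$. Lemma S2(i) finishes the proof, because $\psi_Y(\tau)>b$.

**Part 3.** Since $\kappa(\hat\theta_j)>0$, the matrix $P_X-M$ is positive semidefinite of rank $k$. By interlacing,
$$\lambda_{k+1}(M)=\dots=\lambda_{m-k}(M)=1.$$
By Theorem 3.1(c), $\|(M-\ell)w\|\le O_p(m^{-2/5})\|w\|$ on a subspace of dimension $k$. Thus the $k$ largest eigenvalues of $M$ are $\ell+O_p(m^{-2/5})$, where $\ell=1+\sqrt{m/n_Y}$.

Condition on $\mathbf X$. Raising the $k$ smallest eigenvalues of $M$ to $1$ gives an upper bound for $\lambda_{\max}(MW_Y)$. Deleting their terms as in Lemma S2 gives a lower bound. These bounds are the largest eigenvalues of spiked Wishart matrices with dimensions $(m,n_Y)$ and $(m-k,n_Y-k)$. Both satisfy (F5), and the change of dimensions affects the centring and scale only by factors $1+O(1/m)$. Both bounds therefore converge in law to $\mathrm{BV}_k$ under the same normalization. ∎

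### S2.2. The triangle inequality

*Proof of Lemma 3.1.* Write $a_x=1/(x-t)$, and similarly $a_y$ and $a_\theta$. Put $p=(\theta-y)/(2\theta-x-y)$. By (S.1), the difference $\Delta-p\psi'(x)-(1-p)\psi'(y)$ is the $\sigma$-integral of
$$pa_x^2+(1-p)a_y^2+a_xa_y-a_\theta(a_x+a_y)=(a_x+a_y)\big[p(a_x-a_\theta)+(1-p)(a_y-a_\theta)\big].$$
Since $a_x-a_\theta=(\theta-x)a_xa_\theta$, and likewise for $y$, the bracket equals
$$\frac{(\theta-x)(\theta-y)}{2\theta-x-y}\,a_\theta(a_x+a_y).\qquad∎$$

### S2.3. The filtered population matrix

*Proof of Theorem 3.1.* Write $n=n_X$, $P=P_X$ and $\psi=\psi_X$. Let $g=1/\omega$ be the transform in (F1) for $c_X$.

Since $c_X\le c_Y$, we have $\psi'\ge\psi_Y'$. Hence $\psi'(\ell)\ge0$, and $\psi'>0$ on $\mathcal D_Y$. On $[\ell,\infty)$ the function $\psi$ is increasing and strictly convex, with $\psi'\le1$ and $\psi(x)\ge x$. Put
$$\rho_j=\psi(\theta_j),\qquad z_0=\psi(\ell+\delta/2),\qquad \gamma_j=\frac{(\theta_j-\ell)\psi'(\theta_j)}{\psi[\theta_j,\ell]},\qquad\Gamma=\operatorname{diag}(\gamma_j).$$
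By convexity, $\eta\le\psi[\theta_j,\ell]\le\psi'(\theta_j)\le1$. In particular $0<\gamma_j\le C\theta_j$.

**Step 1: the resolvent.** Write $W_X=\binom{V^t}{F}\binom{V^t}{F}^t$. Here $V=(v_1,\dots,v_k)$ is $n\times k$, $F$ is $(m-k)\times n$, and all their entries are independent $\mathbf N(0,1/n)$. Put
$$S_0=\Sigma_0^{1/2}FF^t\Sigma_0^{1/2},\qquad R_0(z)=(z\Sigma_0^{-1}-FF^t)^{-1}=\Sigma_0^{1/2}(z-S_0)^{-1}\Sigma_0^{1/2}.$$
By (F2), $\|S_0\|\le\psi(\ell)+o_p(1)$. Hence w.h.p. $\|R_0(z)\|\le C/|z|$ on $|z|\ge z_0$. The Schur complement formula gives
$$R(z):=P^{1/2}(z-\hat\Sigma_X)^{-1}P^{1/2}=(zP^{-1}-W_X)^{-1}=(0\oplus R_0)+\binom{I}{R_0FV}D^{-1}\binom{I}{R_0FV}^t, \tag{S.3}$$
where
$$D(z)=z\big(\Theta^{-1}-V^t(z-F^t\Sigma_0F)^{-1}V\big).$$
By Lemma S1 and (F1), uniformly on $|z|=z_0$,
$$D(z)=D_*(z)+o_p(1),\qquad D_*(z)=z\big(\Theta^{-1}-g(z)I\big).$$

On this circle $g$ avoids the interval $[0,1/(\ell+\delta)]$. Indeed, it is nonreal at nonreal points, negative at $-z_0$, and equal to $1/(\ell+\delta/2)$ at $z_0$. By compactness $\|D_*^{-1}\|\le C$, however large the spikes are. Let $R_*$ be the right side of (S.3) with $D_*$ in place of $D$. On the circle we then have $R=R_*+o_p(1)$, and $\|R_*\|\le C$ w.h.p.

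Also $R_0(z_0)\succ0$ and $D(z_0)\prec0$ w.h.p. By Sylvester's law of inertia, exactly $k$ eigenvalues of $\hat\Sigma_X$ exceed $z_0$.

**Step 2: a contour integral around the bulk.** The function
$$\kappa(z)=\frac{z\,(1-\ell g(z))^2}{z-\psi(\ell)}$$
is analytic on $|z|>\psi(\ell)$, with $\kappa(\infty)=1$. Therefore $\frac1{2\pi i}\oint_{|z|=z_0}\frac{\kappa(z)}{z-\lambda}dz$ equals $1$ for $|\lambda|<z_0$ and $1-\kappa(\lambda)$ for $\lambda>z_0$. It follows that w.h.p.
$$M=\frac1{2\pi i}\oint_{|z|=z_0}\kappa R\,dz=\tilde M+o_p(1),\qquad \tilde M:=\frac1{2\pi i}\oint_{|z|=z_0}\kappa R_*\,dz, \tag{S.4}$$
and both matrices are bounded.

We evaluate $\tilde M$ by enlarging the circle, with $m$ fixed. At infinity, $zR_*(z)\to P$. Outside the circle, the $j$th diagonal entry of $D_*^{-1}$ has a single pole, at $\rho_j$, with residue
$$-\frac1{\rho_jg'(\rho_j)}=\frac{\theta_j^2\psi'(\theta_j)}{\rho_j}.$$
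Multiplying by $\kappa(\rho_j)=\rho_j(\theta_j-\ell)/(\theta_j^2\psi[\theta_j,\ell])$ gives $\gamma_j$. Thus
$$\tilde M=P-\Phi\Gamma\Phi^t,\qquad\Phi=\binom{I_k}{\Xi},\qquad \Xi=\big(R_0(\rho_1)Fv_1,\dots,R_0(\rho_k)Fv_k\big).$$

**Step 3: the Gram matrix.** Let $K'$ be a compact set at a fixed positive distance from the spectra of the matrices $\Sigma_0$. We claim that, uniformly in $x\in K'$,
$$\Theta\,\Xi^t(x-\Sigma_0)^{-1}\Xi\,\Theta=\operatorname{diag}\Big(\frac{\theta_j^2\,\psi[\theta_j,\theta_j,x]}{\psi'(\theta_j)}\Big)+o_p(1). \tag{S.5}$$

Since $\rho_j\ge\theta_j$, the matrices $B_j=\theta_jR_0(\rho_j)F$ are uniformly bounded w.h.p. Apply Lemma S1 conditionally on $F$. The choice $A=I$ shows that $\|\Xi\Theta\|\le C$ w.h.p. Both matrices in (S.5) are therefore uniformly Lipschitz in $x$, and it suffices to treat a fixed $x$.

With $A=(x-\Sigma_0)^{-1}$, the lemma shows that the left side of (S.5) equals $\operatorname{diag}(-\theta_j^2h_m'(\rho_j))+o_p(1)$, where
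$$h_m(z)=\frac1n\operatorname{tr}\big[\Sigma_0(x-\Sigma_0)^{-1}S_0(z-S_0)^{-1}\big].$$
By (F3), for nonreal $z$,
$$h_m(z)\to h(z)=\int\frac{\sigma(dt)}{(x-t)(\omega(z)-t)}.$$
As functions of $1/z$, the $h_m$ are w.h.p. analytic and uniformly bounded on the disc of radius $1/z_0$. By Vitali's theorem, $z^2(h_m'(z)-h'(z))\to0$ uniformly on $|z|\ge\psi(\ell+\delta)$. Finally, $\omega'(\rho_j)=1/\psi'(\theta_j)$, so (S.1) gives $-h'(\rho_j)=\psi[\theta_j,\theta_j,x]/\psi'(\theta_j)$. This proves (S.5).

**Step 4: the eigenvalues.** For $x\in K'$ put $L(x)=(\Sigma_0-x)^{-1}\Xi(\Theta-x)$. Then $(P-x)\binom I{L(x)}=\Phi(\Theta-x)$, and so
$$(\tilde M-x)\binom{I}{L(x)}=\Phi\,\mathsf d(x),\qquad \mathsf d(x)=\Theta-x-\Gamma\big(I+\Xi^tL(x)\big). \tag{S.6}$$
Suppose that $(\tilde M-x)\binom{w_1}{w_2}=0$. Then $(P-x)\binom{w_1}{w_2}$ lies in the range of $\Phi$, which forces $w_2=L(x)w_1$. Hence $x$ is an eigenvalue of $\tilde M$ if and only if $\mathsf d(x)$ is singular.

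Multiply (S.5) on the left by $\Gamma\Theta^{-1}$ and on the right by $I-x\Theta^{-1}$. Both factors are bounded. Using $\psi'(\theta)-(\theta-x)\psi[\theta,\theta,x]=\psi[\theta,x]$, we obtain, uniformly on $K'$,
$$\mathsf d(x)=\operatorname{diag}(d_j(x))+o_p(1),\qquad d_j(x)=\theta_j-x-(\theta_j-\ell)\frac{\psi[\theta_j,x]}{\psi[\theta_j,\ell]}. \tag{S.7}$$
Since $(\theta-x)\psi[\theta,x]=(\theta-\ell)\psi[\theta,\ell]+(\ell-x)\psi[\ell,x]$, this can also be written as
$$d_j(x)=(\ell-x)\,\frac{\Delta(\theta_j;x,\ell)}{\psi[\theta_j,\ell]}. \tag{S.8}$$

Take for $K'$ a compact neighbourhood of $K$ inside $\mathcal D_Y$, which is allowed by Assumption 2.1. On $K'$ we have $|x-\ell|\ge\eta$ and $\psi'(x)\ge\eta$. There are two cases.

- If $x>\ell$, convexity gives $\psi[\theta_j,x]\ge\psi[\theta_j,\ell]$. By (S.7), $d_j(x)\le\ell-x$.
- If $x<\ell$, then (S.8), Lemma 3.1 and $\psi'(\ell)\ge0$ give
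$$d_j(x)\ge(\ell-x)\,\frac{\theta_j-\ell}{2\theta_j-\ell-x}\,\psi'(x)\ge\frac{(\ell-x)\,\delta}{2\delta+\ell-x}\,\psi'(x).$$

So $|d_j(x)|$ is bounded away from zero, uniformly in $j$ and $x\in K'$. W.h.p. $\tilde M$ has no eigenvalue in $K'$, and (a) follows from (S.4).

For (b), take $K'=\{\ell\}$, $L=L(\ell)$ and $L_0=\Xi\Gamma^{1/2}$. Since $d_j(\ell)=0$, the two formulas follow from (S.6) and the expression for $\tilde M$. Each of $L$ and $L_0$ has the form $A_1\Xi\Theta A_2$, with $A_1,A_2$ deterministic and bounded. Lemma S1 with $A=A_1^t\Pi A_1$ shows that it is diffuse, because the normalized traces are $O(\operatorname{rank}\Pi/n)$.

**Step 5: the rate.** In the setting of (c), run the same argument with $c_X=m/n_X$ and $c_Y=m/n_Y$. All constants remain uniform. Use Lemma S1 with $\varepsilon=m^{-2/5}$, and a net of $m$ points on the circle. By (F4), the normalized trace in Step 1 has error $O_p(1/m)$. Since $\Sigma_0=I$,
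$$h_m(z)=\frac{z\,n^{-1}\operatorname{tr}(z-F^tF)^{-1}-1}{x-1},$$
so $h_m-h=O_p(1/m)$ on $|z|=z_0$. Cauchy's estimate in the variable $1/z$ now replaces Vitali's theorem. Every error in Steps 1–4 is then $O_p(m^{-2/5})$. ∎

### S2.4. The converse

*Proof of Theorem 3.2.* Write $c=c_X$, $n=n_X$ and $T=P^{1/2}QP^{1/2}$. Changing $Q$ by $o(1)$ in norm, we may assume that $\operatorname{rank}(Q-I)=o(m)$ w.h.p. If $\|Q\|>2+\sqrt c$, then $\|T-I\|>1+\sqrt c$, because $\|T\|\ge\|Q\|$. For the lower bound on $\|T-I\|$ we may therefore work on an event, determined by $\mathbf X$, on which $\|Q\|\le C$ and $\|Q-I\|_F^2=o(m)$.

**Step 1: no filter can locate the error of the eigenvector.** Let $(\hat\lambda_i,\hat u_i)$ be the eigenpairs of $\hat\Sigma_X$. Put $a_i=\langle u,\hat u_i\rangle$ and $\xi=u-a_1\hat u_1$. Given $\mathbf X$, the vector $a$ has density on the sphere proportional to
$$\exp\Big(\frac n2(1-\theta^{-1})\sum_i\hat\lambda_ia_i^2\Big).$$
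This density is invariant under sign changes, so $\mathbb E[a_ia_j\mid\mathbf X]=0$ for $i\ne j$.

Fix $i\ge2$, and condition also on all coordinates other than $a_1$ and $a_i$. Then $(a_1,a_i)=s(\cos\phi,\sin\phi)$ with $s\le1$ fixed. The angle has density proportional to $e^{-\beta s^2\sin^2\phi}$, where $\beta=\frac n2(1-\theta^{-1})(\hat\lambda_1-\hat\lambda_i)$.

The conditional mean of $a_i^2$ is at most $C/\beta$. This is trivial if $\beta s^2\le1$. Otherwise it follows from $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$, by comparison with Gaussian integrals. Consequently
$$\mathbb E\big[\|(Q-I)\xi\|^2\mid\mathbf X\big]\le\frac{C\,\|Q-I\|_F^2}{n(\hat\lambda_1-\hat\lambda_2)}.$$
By (F6), the right side tends to zero in probability, while $\|\xi\|^2\to1-\alpha^2>0$.

**Step 2: two dimensions.** The plane spanned by $\hat u_1$ and $\xi$ contains $u$, so it is invariant under $P$. Let $P_2$ be the restriction of $P$ to this plane, and put $q=\hat u_1^tQ\hat u_1$. By Step 1, the compression of $T$ to the plane, in the basis $(\hat u_1,\xi/\|\xi\|)$, is $T_2(q)+o_p(1)$, where
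$$T_2(q)=P_2^{1/2}\operatorname{diag}(q,1)P_2^{1/2}.$$
At the cost of another $o_p(1)$ we replace $a_1^2$ by its limit $\alpha^2$. Then
$$\det T_2(q)=q\theta,\qquad\operatorname{tr}T_2(q)=q\big(1+(\theta-1)\alpha^2\big)+1+(\theta-1)(1-\alpha^2). \tag{S.9}$$
By (F6),
$$1+(\theta-1)\alpha^2=\frac{\theta(\theta-1)}{\theta-1+c},\qquad(\theta-1)(1-\alpha^2)=\frac{c\theta}{\theta-1+c}.$$
At $q_0=(1-c)/\theta$, the determinant is $1-c$ and the trace is $2$. The eigenvalues of $T_2(q_0)$ are therefore $1\pm\sqrt c$.

Both eigenvalues are strictly increasing in $q$. Indeed, $dT_2/dq=yy^t$ with $y=P^{1/2}\hat u_1$, and $y$ is never an eigenvector of $T_2(q)$, because $\hat u_1^tP\xi=(\theta-1)a_1\|\xi\|^2\ne0$.

Thus $\|T_2(q)-I\|\ge\sqrt c$ for every $q$, with a fixed positive margin when $|q-q_0|\ge\eta$. This proves the lower bound.

**Step 3: outliers.** If $c_X>c_Y$, then w.h.p. $T$ has an eigenvalue at a fixed distance outside $[1-\sqrt{c_Y},1+\sqrt{c_Y}]$. Lemma S2 gives statement 1. If $c_X=c_Y$, the same argument applies on the event $|q-q_0|\ge\eta$. That event must have probability tending to zero when $Q$ leaves no residual spike, which gives statement 2. ∎

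### S2.5. Other invariant noise

*Proof of Theorem 3.3.* For large $\theta$, Benaych-Georges and Nadakuditi (2011) give $\hat\theta_1\to\rho(\theta)$ and $\langle\hat u_1,u\rangle^2\to\alpha^2$, where
$$\int\frac{x}{\rho-x}\,d\mu(x)=\frac1{\theta-1},\qquad \alpha^2=\frac{\theta}{(\theta-1)^2\rho\int x(\rho-x)^{-2}d\mu(x)}.$$
See also Theorem 3.2 of Mariétan and Morgenthaler (2020a). Differentiating the first equation shows that $\alpha^2=\theta\rho'/\rho$. By the definition of the $S$-transform, $S_\mu(1/(\theta-1))=\theta/\rho$. This tends to $1$ as $\theta\to\infty$.

By (S.9),
$$\lambda_+\lambda_-=q\theta,\qquad(\lambda_+-1)(1-\lambda_-)=(1-q)(\theta-1)(1-\alpha^2).$$
Both eigenvalues are constant if and only if these two expressions are constants, say $1-s$ and $v'$. This means that $q=(1-s)/\theta$ and
$$\frac{d}{d\theta}\log\frac{\theta}{\rho}=\frac{1-\alpha^2}{\theta}=\frac{v'}{(\theta-1)(\theta-1+s)}.$$
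Integrating from infinity, this is equivalent to $S_\mu(y)=(1+sy)^{-v'/s}$. Finally, $v'=-S_\mu'(0)=v$. ∎

### S2.6. Statements in the discussion

*Proof of (2.3).* The implication from right to left is clear. Assume the two inequalities. If neither population has an eigenvalue above $\ell$, then $U_X=U_Y=\ell I$. Otherwise the inequalities force $\lambda_{\max}(P_X)=\lambda_{\max}(P_Y)=\lambda>\ell$. A leading unit eigenvector $w$ of $P_Y$ satisfies $w^tU_Xw\ge\lambda$, so it is also a leading eigenvector of $U_X$ and of $P_X$. Restrict to $w^\perp$ and repeat. ∎

*Proof of Remark 2.1.* Interlacing gives $\hat\lambda_{k+1}\le\|S_0\|$. Together with (F1) and (F2), this shows that $\hat\lambda_{k+1}\to b$, and that $\hat g\to g$ locally uniformly on $|z|>b$. Since $g(b+\varepsilon)\to1/\ell$ as $\varepsilon\downarrow0$, we have $\hat g(\hat b)\to1/\ell$ when $\varepsilon_m$ decreases slowly enough.

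Then $\hat\kappa\to\kappa$ uniformly on $|z|=z_0$. W.h.p. $\hat\kappa$ is analytic outside this circle, with $\hat\kappa(\infty)=1$. By (S.4), the matrix $M$ changes by $o_p(1)$. Theorem 3.1(a) and (b) therefore remain true, and so do parts 1 and 2 of Theorem 2.1. The same argument allows $m/n_X$ and $m/n_Y$ to be used in place of $c_X$ and $c_Y$ in those parts. ∎

*Proof of Remark 2.2.* The projection corresponds to $\kappa\equiv1$. Steps 1–3 of Section S2.3 apply with $\gamma_j=\theta_j\psi'(\theta_j)/\psi[\theta_j,0]$. Formulas (S.7) and (S.8) then hold with $0$ in place of $\ell$. We have $1\le\psi[\theta_j,0]\le C$ and $\psi'(0)=1-c_X\ge0$.

Let $x$ range over a compact subset of $\mathcal D_Y\setminus\{0\}$. If $x<\theta_j$, Lemma 3.1 gives $\Delta(\theta_j;x,0)\ge\theta_j\psi'(x)/(2\theta_j-x)\ge\eta$. If $x\ge\theta_j$, then (S.7) and convexity give $d_j(x)\le-\theta_j\psi'(\theta_j)/C$. In both cases $|d_j(x)|$ is bounded away from zero, and (F2) completes the proof. ∎
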